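\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\LARGE A short proof of the error bounds\\ for multiscale quantile segmentation\\[0.4cm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jula Vanegas, Behr and Munk bounded the probabilities that multiscale quantile segmentation selects too many or too few segments, for any sample size and under independence alone. We derive both bounds in about a page, from Hoeffding's inequality and elementary calculus. For overestimation, we alter the true quantile function at a few sampling points so that it passes every local test. For underestimation, two counts at one fixed level rule out all constant fits across a jump. The argument needs no empirical quantiles, coupling, Dvoretzky--Kiefer--Wolfowitz inequality, renewal process or reduction to a constant signal. It also removes one of the two terms in the underestimation bound and lowers the constant in the other. Jumps are measured at half height, as in the original proof. An example shows that the printed full-height version is false.
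\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about serial data is how often one of its quantiles changes. Multiscale quantile segmentation (MQS) answers it by fitting a step function with as few steps as a family of local sign tests permits. The method and its guarantees are due to \citet{jbm}, abbreviated JBM below. This note simplifies the proof of their main result.

Let $\Sigma$ be the set of right-continuous step functions on $[0,1)$ with finitely many segments, and put $x_i=(i-1)/n$.

\medskip\noindent
\textsc{Quantile segment regression (QSR) model.}
Fix $\beta\in(0,1)$ and
\[
\vartheta=\sum_{s=1}^S\theta_s\ind_{[\tau_{s-1},\tau_s)}\in\Sigma,
\qquad \theta_s\ne\theta_{s+1},\qquad 0=\tau_0<\dots<\tau_S=1 .
\]
The observations $Z_1,\dots,Z_n$ are independent, and their distribution functions satisfy $F_i(\vartheta(x_i))=\beta$.

\medskip
A \emph{block} is a nonempty set of consecutive indices. Write
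\[
K(y)=y\log\frac y\beta+(1-y)\log\frac{1-y}{1-\beta},
\qquad P_\ell=\sqrt{2\log(\e n/\ell)},
\]
with $0\log0=0$. A sequence $w\in\{0,1\}^n$ \emph{passes} on a block $B$ if its average $\overline w_B$ over $B$ satisfies
\begin{equation}\label{eq:test}
\sqrt{2|B|\,K(\overline w_B)}-P_{|B|}\le q .
\end{equation}
The \emph{signs} of $g\in\Sigma$ are $\ind\{Z_i\le g(x_i)\}$, $i=1,\dots,n$. We call $g$ \emph{accepted} if its signs pass on every block $\{i,\dots,j\}$ for which $g$ is constant on $[x_i,x_j]$. This is the constraint $T_n(Z,g)\le q$ of JBM. The MQS selector $\hat S(q)$ is the least number of segments of an accepted function.

Let $M_n$ be the maximum of the left side of \eqref{eq:test} over all blocks when $w$ is i.i.d.\ Bernoulli$(\beta)$. For $\alpha\in(0,1)$ set
\[
q_n(\alpha)=\inf\{q:\Pp(M_n\le q)\ge1-\alpha\},
\qquad \hat S_{n,\alpha}=\hat S(q_n(\alpha)).
\]

\subsection{Main results: Theory}\label{sec:main}

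The main result of JBM has two halves, their Theorems 1.1 and 1.2. We keep these numbers.

\begin{theorem}[Overestimation error]\label{thm:over}
In the QSR-model, for every $\alpha\in(0,1)$ and every integer $d\ge0$,
\[
\Pp\big(\hat S_{n,\alpha}>S+d\big)\le\alpha^{\lfloor d/2\rfloor+1}.
\]
\end{theorem}

The second half involves the shortest segment length $\Lambda=\min_s(\tau_s-\tau_{s-1})$ and the size of the jumps on the probability scale. Put $t_s=(\theta_s+\theta_{s+1})/2$, and let $\Xi\in[0,1]$ be any number with
\begin{equation}\label{eq:Xi}
|F_i(t_s)-\beta|\ge\Xi
\qquad\text{whenever } x_i\in[\tau_s-\Lambda/2,\tau_s+\Lambda/2),\quad 1\le s<S .
\end{equation}
The left side is JBM's quantile jump function of $F_i$, evaluated at half the jump.

\begin{theorem}[Underestimation error]\label{thm:under}
In the QSR-model, for every $q\ge0$,
\begin{equation}\label{eq:under}
\Pp\big(\hat S(q)<S\big)\le
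4(S-1)\,\e^{-n\Lambda\Xi^2}
\Big[\e^{2\sqrt{n\Lambda}\,\Xi\left(q/\sqrt2+\sqrt{\log(2\e/\Lambda)}\right)}+1\Big].
\end{equation}
This remains true with $2\sqrt\e$ in place of $4$ and without the summand $1$.
\end{theorem}

For $q=q_n(\alpha)\ge0$, it follows that $\Pp(\hat S_{n,\alpha}\ne S)$ is at most $\alpha$ plus the right side of \eqref{eq:under}. This is JBM's bound for selecting the correct number of segments.

\begin{remark}[The definition of $\Xi$]\label{rem:Xi}
The definition displayed in the introduction of JBM evaluates the envelopes $\min_iF_i$ and $\max_iF_i$ at the full jump. Their proof uses half the jump, and envelopes over the observations on one side of $\tau_s$, which gives \eqref{eq:Xi}. Half jumps are also used by \citet{liu}. Appendix~\ref{sec:example} shows that \eqref{eq:under} is false under the displayed definition.
\end{remark}

\subsection{Related work}

MQS grew out of the estimator of \citet{frick}, who also suggested the sign transformation for quantiles. The bound of Theorem~\ref{thm:over} appears for Gaussian data in \citet[Theorem 3.4]{pein} and, as far as we recall, originates with \citet{sieling}. \citet{liu} treat a locally calibrated variant of MQS. Their underestimation bound keeps the two-term form of JBM, and they improve the overestimation exponent by testing only the interior of each segment. \citet{fryzlewicz} uses multiscale sign tests to locate changes in the median. These papers concern other estimators, so our detailed comparison is with the proof in JBM, the only one we know for MQS.

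For overestimation, JBM reduce to a constant signal and assert that excess segments force disjoint rejected intervals. They count those intervals by a renewal argument with the strong Markov property (their Theorem A.1). The marks in our proof are essentially their stopping times, chosen by the classical greedy rule for piercing intervals. We use the marks to write down an accepted function, which makes the reduction unnecessary, and one conditioning step replaces the renewal argument. Bounding such a selector by constructing a feasible competitor is a known strategy; see \citet{li}.

For underestimation, we keep the disjoint windows and the midpoint $t_s$ from \citet{frick} and JBM. The inequalities of Pinsker and Hoeffding also occur in JBM. The saving comes from the order of the steps. The likelihood ratio is not monotone in the candidate value, so JBM first locate the empirical quantile, beyond which it is. This takes a coupling (their Lemma A.1), a deviation bound based on the Dvoretzky--Kiefer--Wolfowitz inequality (Theorem A.2), a convexity argument and a two-sided power bound (Theorem A.3). We apply Pinsker's inequality first. The constraint then concerns an empirical distribution function, which is monotone everywhere, and one use of Hoeffding's inequality per block replaces all four steps.

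\section{Theory}\label{sec:theory}

Section~\ref{sec:proc} records the two inequalities we need. Section~\ref{sec:cons} states the local form of Theorem~\ref{thm:under}. The three theorems are proved in Appendix~\ref{sec:proofs}.

\subsection{Multiscale procedure}\label{sec:proc}

Since $K(\beta)=K'(\beta)=0$ and $K''(y)=1/(y(1-y))\ge4$, we have Pinsker's inequality $K(y)\ge2(y-\beta)^2$. Let $\hat F_B$ be the empirical distribution function of $(Z_i)_{i\in B}$. If an accepted function equals $\theta$ on the interval spanned by a block $B$ of size $m$, then \eqref{eq:test} yields
\begin{equation}\label{eq:band}
|\hat F_B(\theta)-\beta|\le r_m:=\frac{q+P_m}{2\sqrt m}.
\end{equation}
The only result imported in the proofs is the inequality of \citet[Theorem 1]{hoeffding}. For the average $\overline Y$ of $m$ independent $[0,1]$-valued random variables and any real $v$,
\begin{equation}\label{eq:hoeff}
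\Pp(\overline Y-\E\overline Y\ge v)\le \e^{-2mv_+^2},
\qquad
\Pp(\overline Y-\E\overline Y\le -v)\le \e^{-2mv_+^2},
\end{equation}
where $v_+=\max\{v,0\}$.

\subsection{Consistency results and confidence statements}\label{sec:cons}

For $1\le s<S$ choose $0<\lambda_s\le\min\{\tau_s-\tau_{s-1},\tau_{s+1}-\tau_s\}$. The windows $I_s=[\tau_s-\lambda_s/2,\tau_s+\lambda_s/2)$ are then disjoint. Let $\xi_s\in[0,1]$ satisfy $|F_i(t_s)-\beta|\ge\xi_s$ for all $x_i\in I_s$, and put
\[
p_s=\sqrt\e\,\exp\Big(-\Big(\sqrt{n\lambda_s}\,\xi_s-q/\sqrt2-\sqrt{\log(2\e/\lambda_s)}\Big)_+^2\Big).
\]

\begin{theorem}[Underestimation error, local form]\label{thm:local}
In the QSR-model let $q\ge0$, and let $D$ be the event that every accepted function has a change-point in each of $I_1,\dots,I_{S-1}$. Then
\[
\Pp\big(\hat S(q)\ge S\big)\ge\Pp(D)\ge\prod_{s=1}^{S-1}(1-p_s)_+^2\ge1-2\sum_{s=1}^{S-1}p_s .
\]
\end{theorem}

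This contains Theorem 2.1 of JBM, whose brackets are to be read as positive parts. In place of $p_s$ they have the larger number $2p_s/\sqrt\e+2\exp(-n\lambda_s\xi_s^2)$.

\begin{remark}[Locations and coverage]
Take $\lambda_s=\epsilon\le\Lambda$ and $\xi_s=\Xi$. On $D$, every accepted function has a change-point within $\epsilon/2$ of each $\tau_s$. As in the proof of Theorem~\ref{thm:under}, $\Pp(D^c)$ is at most the right side of \eqref{eq:under} with $\epsilon$ for $\Lambda$. This gives the location bound in Theorem 2.4 of JBM.

If $\vartheta$ is accepted and $\hat S(q)\ge S$, then $\vartheta$ lies in the set of accepted functions with $\hat S(q)$ segments. For $q=q_n(\alpha)\ge0$ this set therefore has coverage at least $1-\alpha-2\sum_sp_s$, a finite-sample form of their Theorem 2.2.
\end{remark}

\section{Discussion}

The proofs use little about the likelihood ratio. Theorem~\ref{thm:over} holds for any block tests that depend only on the signs within the block, provided their joint level is $\alpha$. Theorem~\ref{thm:local} uses only \eqref{eq:band}. The change-points need not lie on the sampling grid, and $n\lambda_s/2$ need not be an integer. The factor $\sqrt\e$ pays for this rounding and can be dropped when $n\lambda_s/2$ is an integer.

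JBM obtain their asymptotic Theorem 2.3 by combining the finite-sample bounds with the tightness of $M_n$. We do not revisit that deduction. For the median, our argument improves Theorem~\ref{thm:over} to $\alpha^{d+1}$ without changing the estimator (Remark~\ref{rem:median}). We do not know whether this holds for other $\beta$.

\begin{appendices}

\section{Proofs of Sections \ref{sec:intro} and \ref{sec:theory}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:over}]
Let $q=q_n(\alpha)$. The signs $W_i$ of $\vartheta$ are i.i.d.\ Bernoulli$(\beta)$. Call a block \emph{bad} if $W$ does not pass on it, whether or not it straddles a change-point. A bad block exists with probability $\Pp(M_n>q)\le\alpha$.

For $j=1,\dots,n$ in turn, \emph{mark} $j$ if some bad block ends at $j$ and contains no earlier mark. In the end every bad block contains a mark. Let $N$ be the number of marks. The event that the $k$th mark is $j$ depends only on $W_1,\dots,W_j$. A further mark then requires a bad block inside $\{j+1,\dots,n\}$, an independent event of probability at most $\alpha$. Summing over $j$ gives $\Pp(N\ge k+1)\le\alpha\,\Pp(N\ge k)$. As $\Pp(N\ge1)\le\alpha$, we obtain $\Pp(N\ge k)\le\alpha^k$.

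Because $\alpha<1$, some binary sequence passes on all blocks. Hence at least one of the signs $0$ and $1$ passes on a block of size one. If $1$ does, redefine $\vartheta$ on the cells $[x_j,x_j+1/n)$ with $j$ marked, using pairwise distinct constants above all $Z_i$ and all $\theta_s$. Otherwise use distinct constants below them. Consider a block on which the new function is constant. Either it is a single marked index, and the sign there passes by construction, or it contains no mark, so it carries the signs $W$ and is not bad. Thus the new function is accepted. Each mark adds at most two segments, so
\[
\hat S_{n,\alpha}\le S+2N .
\]
Therefore $\Pp(\hat S_{n,\alpha}>S+d)\le\Pp(N\ge\lfloor d/2\rfloor+1)\le\alpha^{\lfloor d/2\rfloor+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The first inequality holds because the windows are disjoint, and the last is elementary. For the middle one, fix $s$ and let $m=\lfloor n\lambda_s/2\rfloor$. If $m=0$, then $p_s\ge\exp(1/2-(\sqrt2-1)^2)>1$ and there is nothing to prove. Otherwise choose blocks $A$ and $B$ of size $m$ whose sampling points lie in the halves of $I_s$ where $\vartheta<t_s$ and $\vartheta>t_s$, respectively. Since each $F_i$ is monotone,
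\[
\E\hat F_A(t_s)\ge\beta+\xi_s,\qquad \E\hat F_B(t_s)\le\beta-\xi_s ,
\]
and in particular $\xi_s\le1/2$. Suppose that
\begin{equation}\label{eq:counts}
\hat F_A(t_s)>\beta+r_m\qquad\text{and}\qquad \hat F_B(t_s)<\beta-r_m .
\end{equation}
Then every $\theta\ge t_s$ violates \eqref{eq:band} on $A$, and every $\theta\le t_s$ violates it on $B$. So no accepted function is constant on $I_s$. By \eqref{eq:hoeff}, each inequality in \eqref{eq:counts} fails with probability at most
\[
\e^{-2m(\xi_s-r_m)_+^2}=\e^{-h(m)},
\qquad\text{where } h(x)=\tfrac12\big(2\xi_s\sqrt x-q-P_x\big)_+^2 .
\]
To undo the rounding, write $u=2\xi_s\sqrt x$ for $1\le x\le n$. Since $q\ge0$ and $P_x^2\ge2$,
\[
h'(x)=\frac{(u-q-P_x)_+(u+2/P_x)}{2x}\le\frac{(u-P_x)_+(u+P_x)}{2x}\le\frac{u^2}{2x}=2\xi_s^2\le\frac12 .
\]
Hence $\e^{-h(m)}\le\sqrt\e\,\e^{-h(n\lambda_s/2)}=p_s$. The $2(S-1)$ blocks are disjoint, so by independence \eqref{eq:counts} holds for all $s$ with probability at least $\prod_s(1-p_s)_+^2$.
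\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:under}]
Put $a=\sqrt{n\Lambda}\,\Xi$ and $b=q/\sqrt2+\sqrt{\log(2\e/\Lambda)}$. Theorem~\ref{thm:local} with $\lambda_s=\Lambda$ and $\xi_s=\Xi$ gives
\[
\Pp\big(\hat S(q)<S\big)\le2\sqrt\e\,(S-1)\,\e^{-(a-b)_+^2}.
\]
Now use $(a-b)_+^2\ge a^2-2ab$ and $2\sqrt\e<4$.
\end{proof}

\begin{remark}[The median]\label{rem:median}
Let $\beta=1/2$ in the proof of Theorem~\ref{thm:over}. Since $K(y)=K(1-y)$, no block of size one is bad, and whether $\{i,\dots,j\}$ is bad depends only on $V_i,\dots,V_{j-1}$, where $V_l=\ind\{W_l\ne W_{l+1}\}$. The $V_l$ are independent. We may therefore run the marking on the gaps $(l,l+1)$ instead of the indices. Every bad block then contains a marked gap, and again $\Pp(N\ge k)\le\alpha^k$.

For each marked gap add $\eta\ind_{[x_{l+1},1)}$ to $\vartheta$. If $\eta>0$ is small enough, depending on the data, no sign changes and the values at the two ends of each marked gap differ. The resulting function is accepted. Thus $\hat S_{n,\alpha}\le S+N$ and $\Pp(\hat S_{n,\alpha}>S+d)\le\alpha^{d+1}$.
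\end{remark}

\section{An example concerning the quantile jump}\label{sec:example}

This appendix justifies Remark~\ref{rem:Xi} and is not used in the proofs. Take $\beta=1/2$, $\alpha=0.1$ and $\vartheta=\ind_{[1/2,1)}$, so that $S=2$ and $\Lambda=1/2$. Let $Z_i=\vartheta(x_i)+\varepsilon_i$ with i.i.d.\ errors satisfying
\[
\Pp(\varepsilon_i=-3/4)=\tfrac12-n^{-2},\qquad
\Pp(\varepsilon_i=0)=n^{-2},\qquad
\Pp(\varepsilon_i=3/4)=\tfrac12 .
\]
Both envelopes are translates of the error distribution function $F$, which has median $0$ and satisfies $|F(\pm1)-1/2|=1/2$. The full-jump definition thus gives $\Xi=1/2$.

The Chernoff bound states that $\Pp(|B|K(\overline W_B)>y)\le2\e^{-y}$ for $y\ge0$ \citep[Theorem 1]{hoeffding}. A union bound over blocks gives $q_n(\alpha)\le\sqrt{2\log(n(n+1)/\alpha)}$. Also $q_n(\alpha)>0$ for large $n$, as JBM require. Indeed, the central limit theorem on the block $\{1,\dots,n\}$ gives $\liminf_n\Pp(M_n>0)\ge\Pp(|\mathcal N(0,1)|>\sqrt2)>0.15$. With $\Xi=1/2$ and $q=q_n(\alpha)$, the right side of \eqref{eq:under} therefore tends to $0$.

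However, with probability at least $1-1/n$ no error equals $0$. In that case the constant function $1/2$ has the same signs as $\vartheta$, and it is accepted unless a bad block exists. Hence $\Pp(\hat S_{n,\alpha}<S)\ge0.9-1/n$.

\end{appendices}

\end{document}
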